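\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{lemmaA}{Lemma}
\renewcommand{\thelemmaA}{A.\arabic{lemmaA}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\im}{\operatorname{Im}}

\title{A sharp moment condition for comparing functional random variables along their own directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The projected Baringhaus--Franz (pBF) measure of Banerjee (2023) compares two distributions $F$ and $G$ on an infinite dimensional separable Hilbert space along directions drawn from $(F+G)/2$. It was stated to vanish only when $F=G$. In this article, we find the exact moment condition under which this is true. For a positive nondecreasing sequence $\{b_k\}$, the measure separates the distributions with $(\E\|X\|^k)^{1/k}\le b_k$ for all $k$ if and only if $\sum 1/b_k=\infty$. When the series diverges, only one of the two distributions needs to obey the bound. When it converges, we construct mutually singular $F$ and $G$ in the class whose projections agree along every direction in either support. Against such a pair, the power of the pBF permutation test with asymptotically balanced samples tends to its level. A bounded radial transformation of the data removes this defect. The resulting measure separates all distributions, and its test is consistent against every fixed alternative. We also derive the limiting power of this test under contamination alternatives to a non-degenerate distribution, with no assumption of moments or absolute continuity.
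\end{abstract}

\section{Introduction}

Suppose that we observe independent samples $X_1,\ldots,X_n$ from $F$ and $Y_1,\ldots,Y_m$ from $G$, and want to test $H_0:F=G$. For functional data, $F$ and $G$ are distributions on an infinite dimensional real separable Hilbert space $\H$. There are tests based on principal components (Pomann et al., 2016), on kernels (Wynne and Duncan, 2022) and on characteristic functionals (Dette and Tang, 2024). The last two approaches can be used without moment assumptions.

Another approach compares the distributions $F^f$ and $G^f$ of $\langle X,f\rangle$ and $\langle Y,f\rangle$ for selected directions $f\in\H$. It needs a theorem of Cram\'er--Wold type. Cuesta-Albertos et al. (2007) proved that $F=G$ if $F$ satisfies Carleman's condition $\sum(\E\|X\|^k)^{-1/k}=\infty$ and $F^f=G^f$ on a set of positive measure under a non-degenerate Gaussian law. Najman and Svarc (2026) extended this to mixtures of Gaussian laws. They also used directions built from the data, but their separation theorem does not cover those. On the negative side, B\'elisle et al. (1997) showed that without Carleman's condition, distinct distributions on $\R^d$ can have the same projections along a large prescribed cone of directions.

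Banerjee (2023) used the observations themselves as directions. Theorem 2.2 of that paper states that $F=G$ whenever $F^f=G^f$ for $(F+G)$-almost every $f$. The consistency of the resulting pBF test and the non-triviality of its local power rest on this statement. Its proof, however, has a gap, and the results quoted above do not decide it. The support of $F+G$ can be null for every non-degenerate Gaussian law, while a counterexample would have to be carried by the very cone along which its projections agree.

In this article, we show that the statement is false in general and find exactly the moment classes on which it holds. Section 2 contains this result, whose main part is the construction of a counterexample in every class where Carleman's condition fails. There we also modify the measure so that it separates all distributions. In Section 3, we study the original and the modified tests under fixed and local alternatives. Section 4 closes with some open questions. The proofs are given in the Appendix.

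\section{Characterization property of the measure of dissimilarity}

Let $T$ be a non-negative measurable discrepancy between univariate distributions, which vanishes exactly when they are equal. The measure of Banerjee (2023) is
$$\zeta(F,G)=\frac12\int_\H T(F^f,G^f)\,d(F+G)(f).$$
By continuity of characteristic functionals, $\mathcal E(F,G)=\{f:F^f=G^f\}$ is a closed cone. So, whatever the choice of $T$, the equation $\zeta(F,G)=0$ means that
\begin{equation}\label{eq:null}
\supp F\cup\supp G\subset\mathcal E(F,G).
\end{equation}
The proof in Banerjee (2023) passes from \eqref{eq:null} to linear combinations of points of the supports. This step is not valid, because equal marginal distributions need not give equal joint distributions. A different argument works under a condition on only one of the two distributions. Below, $X,X'\sim F$ and $Y,Y'\sim G$ are independent.

\begin{thm}\label{thm:pos}
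Suppose that $\langle X,X'\rangle$ has finite moments of all orders and
\begin{equation}\label{eq:C}
\sum_{k=1}^\infty\big(\E\langle X,X'\rangle^{2k}\big)^{-1/(4k)}=\infty .
\end{equation}
Then, for any distribution $G$ on $\H$, the following are equivalent.
\begin{itemize}
\item[(a)] $F=G$.
\item[(b)] The inclusion \eqref{eq:null} holds, i.e., $\zeta(F,G)=0$.
\item[(c)] $\langle X,X'\rangle$, $\langle X,Y\rangle$ and $\langle Y,Y'\rangle$ have the same distribution.
\end{itemize}
\end{thm}

Part (c) is an inner product analog of the inter-point distance theorem of Maa et al. (1996). Jiang and Pham (2025) have a related result for the uniform distribution on a sphere. Our proof uses the familiar relation between polynomial kernels and moment tensors (see Muandet et al., 2017).

\begin{rem}
Since $\E\langle X,X'\rangle^{2k}\le(\E\|X\|^{2k})^2$, Carleman's condition on $\|X\|$ implies \eqref{eq:C}. The converse fails. Take an orthonormal family $\{e_{r,i}\}$ and any positive integer valued $R$. Given $R$, let $I$ be uniform on $\{1,\ldots,2^R\}$, and put $X=Re_{R,I}$. Then $\P(\langle X,X'\rangle=r^2)\le2^{-r}$ for $r\ge1$, so \eqref{eq:C} holds, although $\|X\|=R$ may have no finite moment.
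\end{rem}

For a positive nondecreasing sequence $b=\{b_k\}_{k\ge1}$, define
$$\mathcal P(b)=\Big\{F:\int\|x\|^k\,dF(x)\le b_k^k\ \text{ for all }k\ge1\Big\}.$$
Our main result shows that the moment growth allowed by Theorem \ref{thm:pos} cannot be relaxed.

\begin{thm}\label{thm:neg}
Let $\H$ be infinite dimensional and $\sum1/b_k<\infty$. Then there are mutually singular $F,G\in\mathcal P(b)$ such that $F^f=G^f$ for every $f\in\supp F\cup\supp G$. Moreover, $G$ is the image of $F$ under a unitary operator.
\end{thm}

The difficulty is that any mass added to equalize the projections creates new directions, along which they must be equalized too. We build $F-G$ from signed pieces placed at the vertices of an infinite ladder. Along its own directions, a piece has a small projection, which is cancelled exactly by the piece above it. Along the directions of that upper piece, the lower one is cancelled by the piece across the rung. Non-adjacent pieces have zero projections along each other's directions. Each step up the ladder requires a small dilation, and the convergence of $\sum1/b_k$ keeps the product of these dilations finite.

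Together, the two theorems give the following criterion.

\begin{cor}\label{cor:iff}
Let $\H$ be infinite dimensional. The implication $\zeta(F,G)=0\Rightarrow F=G$ holds for all $F,G\in\mathcal P(b)$ if and only if $\sum1/b_k=\infty$.
\end{cor}

\begin{rem}
If $\E\exp(c\|X\|)<\infty$ for some $c>0$, we can take $b_k=O(k)$, and the implication holds. For $b_k=k\log^2(k+1)$, Markov's inequality gives $\P(\|X\|>eb_k)\le e^{-k}$. So the implication fails for a pair with $\E\exp(\|X\|^\gamma)=\E\exp(\|Y\|^\gamma)<\infty$ for every $0<\gamma<1$. This pair meets all the moment assumptions of Banerjee (2023).
\end{rem}

Theorem \ref{thm:pos} also shows how to get an unconditional result while still taking the directions from the data. Let
$$S(x)=\frac{x}{\sqrt{1+\|x\|^2}}\qquad\text{and}\qquad\zeta^*(F,G)=\zeta(F\circ S^{-1},G\circ S^{-1}).$$
The map $S$ preserves directions and orthogonality. Chevyrev and Oberhauser (2022) used a bounded normalization of moment features for a similar purpose.

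\begin{cor}\label{cor:star}
For all distributions $F$ and $G$ on $\H$, $\zeta^*(F,G)=0$ if and only if $F=G$. Also, $\zeta^*$ is unchanged when the same unitary operator is applied to $X$ and $Y$.
\end{cor}

\section{Large sample behaviour of the two-sample tests}

Let $\phi:[0,\infty)\to[0,\infty)$ be continuous, with $\phi(0)=0$ and a non-constant completely monotone derivative. For independent $A,A'\sim P$ and $B,B'\sim Q$ with finite second moments, put
$$T_\phi(P,Q)=2\E\phi(|A-B|^2)-\E\phi(|A-A'|^2)-\E\phi(|B-B'|^2).$$
This is non-negative and vanishes only if $P=Q$ (Baringhaus and Franz, 2010). The choice $T=T_\phi$ gives the pBF measure $\zeta_\phi$. Let $\hat\zeta_{n,m}$ be its value at the two empirical distributions, and let $N=n+m$. For $0<\alpha<1$, the pBF test rejects $H_0$ when $\hat\zeta_{n,m}$ exceeds the $(1-\alpha)$-quantile of its permutation distribution. The same test applied to the $S(X_i)$'s and $S(Y_j)$'s will be called the pBF$^*$ test. By exchangeability, both tests have level $\alpha$.

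\subsection{Behaviour under fixed alternatives}

\begin{thm}\label{thm:fixed}
Let $F\ne G$, $\E\|X\|^4+\E\|Y\|^4<\infty$ and $\min\{n,m\}\to\infty$.
\begin{itemize}
\item[(a)] If $\zeta_\phi(F,G)>0$, the power of the pBF test tends to one.
\item[(b)] If $\zeta_\phi(F,G)=0$ and $n/N\to1/2$, its power tends to $\alpha$.
\end{itemize}
\end{thm}

Part (a) is the consistency statement of Banerjee (2023), with the hypothesis that it needs. Part (b) applies to the pairs in Theorem \ref{thm:neg}, even though they are mutually singular.

\begin{cor}\label{cor:cons}
Let $\H$ be infinite dimensional. As $\min\{n,m\}\to\infty$, the pBF test is consistent against every pair $F\neq G$ in $\mathcal P(b)$ if and only if $\sum1/b_k=\infty$. The pBF$^*$ test is consistent against every pair $F\ne G$.
\end{cor}

\subsection{Behaviour under local alternatives}

Now let the second sample come from $G^{(m)}=(1-\delta/\sqrt m)F+(\delta/\sqrt m)L$, where $\delta>0$. Banerjee (2023, Theorems 3.4 and 3.5) considered this model when $L$ has a square integrable density with respect to $F$. We do not need a density.

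By Schoenberg (1938), there is a continuous map $\Phi$ from $\R$ into a separable Hilbert space $\mathcal G$ with $\Phi(0)=0$ and $\|\Phi(u)-\Phi(v)\|^2=2\phi(|u-v|^2)$. It satisfies $T_\phi(P,Q)=\|\int\Phi\,d(P-Q)\|^2$. Let $\mathbb G$ be a centered Gaussian element of $L_2(F;\mathcal G)$ with the covariance of the random function $f\mapsto\Phi(\langle X,f\rangle)$, and put $\Delta(f)=\int\Phi(\langle x,f\rangle)\,d(F-L)(x)$.

\begin{thm}\label{thm:local}
Suppose that $F$ is not a point mass, $\int\|x\|^4d(F+L)(x)<\infty$, $\min\{n,m\}\to\infty$ and $n/N\to\lambda\in(0,1]$. Under $(F,G^{(m)})$, the statistic $(nm/N)\hat\zeta_{n,m}$ converges in distribution to $\|\mathbb G+\delta\sqrt\lambda\,\Delta\|^2$, and the power of the pBF test tends to
$$\P\big(\|\mathbb G+\delta\sqrt\lambda\,\Delta\|^2>t_\alpha\big),$$
where $t_\alpha$ is the $(1-\alpha)$-quantile of $\|\mathbb G\|^2$. This limit equals $\alpha$ if $\supp F\subset\mathcal E(F,L)$, and it exceeds $\alpha$ otherwise.
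\end{thm}

\begin{rem}
Let $(F_0,G_0)$ be a pair from Theorem \ref{thm:neg}, and take $F=(F_0+G_0)/2$ and $L=G_0$. Then $L\neq F$ and $dL/dF\le2$, but the limiting power of the pBF test is $\alpha$ for every $\delta$. So a square integrable density does not ensure non-trivial local power.
\end{rem}

\begin{cor}\label{cor:local}
Suppose that $F$ is not a point mass and the sample sizes are as in Theorem \ref{thm:local}. For any $L$, the limiting power of the pBF$^*$ test is given by that theorem applied to $F\circ S^{-1}$ and $L\circ S^{-1}$. It exceeds $\alpha$ whenever $L\ne F$ and $\supp L\subset\supp F$, and in particular whenever $L\neq F$ is absolutely continuous with respect to $F$.
\end{cor}

\section{Discussion and conclusion}

We have shown that, in an infinite dimensional Hilbert space, projections along the observations separate the distributions in a moment class exactly when the class satisfies Carleman's condition. This justifies the pBF measure when, for instance, one of the two distributions is Gaussian or has bounded support. For heavier tails, the transformed measure keeps the characterization property at essentially no extra computational cost.

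Two questions remain. The transformation $S$ depends on the scale of the data, and we have not studied its effect on finite sample power. Also, Theorem \ref{thm:pos} and Corollary \ref{cor:star} hold in $\R^d$, but the construction in Theorem \ref{thm:neg} uses infinitely many orthogonal subspaces. We do not know whether \eqref{eq:null} implies $F=G$ for all distributions on $\R^d$ when $d\ge2$.

\appendix
\section*{Appendix}

Lemmas \ref{lem:div}--\ref{lem:noise} prepare the proof of Theorem \ref{thm:neg}. The constant $C$ may change from line to line. For finite complex measures $\tau,\tau'$ on $\R$, let $\hat\tau(t)=\int e^{itu}d\tau(u)$, and let $\tau\star\tau'$ be the image of $\tau\otimes\tau'$ under $(u,u')\mapsto uu'$. The operation $\star$ is commutative and associative. If $\delta_c$ is the point mass at $c$, then $\delta_c\star\tau$ is the dilation of $\tau$ by $c$. We identify an integrable function $q$ on $(0,\infty)$ with the measure $q(r)dr$.

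Let $\T=\R/2\pi\mathbb Z$. For even $d\ge2$, let $\Gamma_d$ be the image of $e^{idh}dh/2\pi$ on $\T$ under $h\mapsto\cos h$. It has density $\cos(d\arccos u)/(\pi\sqrt{1-u^2})$ on $(-1,1)$. So it is real and even, with total mass zero and total variation at most one. For a real, even, continuous $\eta$ with $\int_0^\infty t|\eta(t)|dt<\infty$, put
$$(\mathsf H_d\eta)(r)=r\int_0^\infty t\,\eta(t)\,\hat\Gamma_d(rt)\,dt,\qquad r>0 .$$
In polar coordinates on $\R^2$, the inverse Fourier transform of $\eta(t)e^{idh}$ is $(\mathsf H_d\eta)(r)e^{idh}/(2\pi r)$. If $\mathsf H_d\eta$ is integrable, the first marginal of this planar function is $\Gamma_d\star\mathsf H_d\eta$, and Fourier inversion gives
\begin{equation}\label{eq:hankel}
(\Gamma_d\star\mathsf H_d\eta)^{\wedge}=\eta .
\end{equation}
This is the circular harmonic decomposition of Cormack (1963). Part (a) of our first lemma is a form of the range theorem for the Radon transform (see Helgason, 1999).

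Let $\mathcal Q$ be the set of real continuous $q$ on $(0,\infty)$ that vanish on $[1,\infty)$ and for which $x\mapsto q(e^{-x})$ lies in the Sobolev space $H^1(\R)$. Write $\|q\|_*^2=\int_0^1\{q(r)^2+r^2q'(r)^2\}\,dr/r$ for its squared Sobolev norm. Then $\sup|q|\le\|q\|_*$.

\begin{lemmaA}\label{lem:div}
Let $2\le d<d'$ be even.
\begin{itemize}
\item[(a)] Let $\tau$ be a real even measure on $[-1,1]$ whose moments of orders $0,\ldots,d-1$ vanish. If $I=\int_0^\infty(t+t^2)|\hat\tau(t)|dt<\infty$, then $\tau=\Gamma_d\star q$ for some $q\in\mathcal Q$ with $\|q\|_*\le I$.
\item[(b)] For $q\in\mathcal Q$, there is $\tilde q\in\mathcal Q$ with $\Gamma_{d'}\star q=\Gamma_d\star\tilde q$ and $\|\tilde q\|_*=\|q\|_*$.
\end{itemize}
\end{lemmaA}

\begin{proof}[\bf Proof]
(a) We have $\hat\tau(t)=t^dA(t^2)$, where $A$ is entire and $|A(t^2)|\le Ce^{|\im t|}$. Hence the planar function $\hat\tau(t)e^{idh}$ extends to the entire function $(z_1+iz_2)^dA(z_1^2+z_2^2)$ on $\mathbb C^2$. If $t^2=z_1^2+z_2^2$, then
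$$2(\im t)^2=|t^2|-\operatorname{Re}t^2\le2\|\im z\|^2.$$
So the extension is bounded by $C(1+\|z\|)^de^{\|\im z\|}$. By the Paley--Wiener--Schwartz theorem (H\"ormander, 1990, Theorem 7.3.1), its inverse Fourier transform is supported in the unit disc. Thus $q=\mathsf H_d\hat\tau$ vanishes on $[1,\infty)$. Since $|\hat\Gamma_d|,|\hat\Gamma_d'|\le1$, the function $q$ is continuously differentiable, with $|q(r)|\le rI$ and $|q'(r)|\le I$ for $r\le1$. Hence $\|q\|_*\le I$, and \eqref{eq:hankel} gives $\tau=\Gamma_d\star q$.

(b) It suffices to take $d'=d+2$. The $k$-th moment of $\Gamma_d$ is $2^{-k}\binom{k}{(k-d)/2}$ for even $k\ge d$, and zero otherwise. The $k$-th moment of $\beta=\delta_1-(2d+2)r^{d+1}1_{(0,1)}(r)dr$ is $(k-d)/(k+d+2)$. Comparing moments gives $\Gamma_{d+2}=\Gamma_d\star\beta$. Put $\tilde q=\beta\star q$. Then
$$\tilde q(e^{-x})=q(e^{-x})-(2d+2)\int_0^\infty q(e^{-(x-y)})e^{-(d+1)y}dy .$$
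This vanishes for $x\le0$. The Fourier multiplier of this operation is $1-(2d+2)/(d+1-it)$, which has modulus one. So the Sobolev norm is preserved.
\end{proof}

The next lemma starts from the classical construction of a non-quasi-analytic bump function (see H\"ormander, 1990, Section 1.3). We set $b_0=1$.

\begin{lemmaA}\label{lem:rad}
If $\sum1/b_k<\infty$, there are a measure $\Psi\ne0$, a constant $C$ and real functions $\sigma_d$ on $(0,\infty)$ such that, for all even $d\geq2$ and all integers $k\ge0$,
$$\Gamma_d\star\sigma_d=\Psi\qquad\text{and}\qquad\int_0^\infty r^k|\sigma_d(r)|\,dr\le(2d)^{k+2}+C(Cb_k)^k .$$
\end{lemmaA}

\begin{proof}[\bf Proof]
Let $\{a_j\}$ be the sequence $1/6,1/6,1/6,c/b_1,c/b_2,\ldots$, with $c>0$ chosen so that $\sum a_j=1$. Let $V_1,V_2,\ldots$ be independent and uniform on $[-1,1]$. Then $2+\sum a_jV_j$ has a continuous density $p$ supported in $[1,3]$, and
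$$\hat p(z)=e^{iz}\prod_j\int_0^1e^{2ia_jzs}ds .$$
For $\im z\ge0$, the $j$-th factor has modulus at most $\min\{1,1/(a_j|z|)\}$. Keeping $k+3$ factors, we get
\begin{equation}\label{eq:p}
|\hat p(z)|\le e^{-\im z}\,(6/|z|)^3\,\{b_k/(c|z|)\}^k .
\end{equation}
Take $\eta(t)=p(|t|)/|t|$, with $\eta(0)=0$, and $\sigma_d=\mathsf H_d\eta$. Then
$$\sigma_d(r)=r\int_{-1}^1\hat p(ru)\,\frac{\cos(d\arccos u)}{\pi\sqrt{1-u^2}}\,du,$$
and in particular $|\sigma_d(r)|\le r$. The integrand is holomorphic in the unit disc, so we may replace the segment $[-1/2,1/2]$ by the upper half of the circle $|u|=1/2$. The derivative of $\arccos$ has modulus at most $2$ on $|u|\le1/2$. Hence, on the whole new path, $|u|\geq1/2$ and $|\cos(d\arccos u)|\le e^{2d\im u}$. For $r\ge2d$, \eqref{eq:p} now gives $|\sigma_d(r)|\le Cr^{-2}\{2b_k/(cr)\}^k$. Integrating separately over $r<2d$ and $r\ge2d$ proves the moment bound. By \eqref{eq:hankel}, $\Gamma_d\star\sigma_d$ has Fourier transform $\eta\neq0$ for every $d$.
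\end{proof}

Let $\mathcal K=H^1(\T)\otimes H^1(\T)$. This is the Hilbert space of real functions $\psi$ on $\T^2$ whose Fourier coefficients satisfy $\|\psi\|^2=\sum_{k,l}(1+k^2)(1+l^2)|\psi_{kl}|^2<\infty$. Translations are unitary on $\mathcal K$, and point evaluations are continuous. Fix $\kappa\in\mathcal K$ with $\langle\kappa,\psi\rangle=\psi(0,0)$ for all $\psi$. Let $\Lambda(a)=\max\{1-|a|,0\}$ for $a\in[-\pi,\pi]$. By the \emph{weighted law} of a real function of $(h,\omega,a)\in\T^3$, we mean the image of $e^{i\omega}\,dh\,d\omega\,da/(2\pi)^3$ under that function.

\begin{lemmaA}\label{lem:real}
For every $q\in\mathcal Q$ with $\sup|q|\le1/(4\pi^2)$, there is an even $\psi_q\in\mathcal K$ such that, for all even $d\ge2$, the weighted law of
$$\{\Lambda(a)+\psi_q(\omega-dh,a)\}\cos h$$
is $\Gamma_d\star q$. Moreover, $\|\psi_q\|\le C(\sup|q|)^{1/2}$ for an absolute constant $C$.
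\end{lemmaA}

\begin{proof}[\bf Proof]
Define an even Lipschitz function $w$ on $\T$ by giving it the values
$$1,\qquad2-2\sin\omega,\qquad1-|4\sin\omega-3|,\qquad0$$
on $[0,\pi/6]$, $[\pi/6,\pi/2]$, $[\pi/2,5\pi/6]$ and $[5\pi/6,\pi]$, respectively. On these intervals, the images of $\cos\omega\,d\omega$ under $w$ are $\delta_1/2$, $\ell/2$, $-\ell/2$ and $-\delta_0/2$, where $\ell$ is Lebesgue measure on $[0,1]$. So the image of $e^{i\omega}d\omega/2\pi$ on $\T$ is $(\delta_1-\delta_0)/2\pi$.

Put $\epsilon=2\pi^2\sup|q|\le1/2$ and $A(r)=\int_r^1\{1+2\pi^2q(s)\}ds$ for $0\le r\le1$. This function is strictly decreasing, and $|A(0)-1|\le\epsilon$. Let $\Lambda_1(a)=A^{-1}(|a|)$ for $|a|\le A(0)$, and $\Lambda_1(a)=0$ elsewhere in $[-\pi,\pi]$. The difference $\Lambda_1-\Lambda$ is Lipschitz and vanishes at zero. Its derivative is bounded by $2$, and by $2\epsilon$ outside a set of length $2\epsilon$. Hence $\psi_q(\omega,a)=w(\omega)\{\Lambda_1(a)-\Lambda(a)\}$ has norm at most $C\sqrt\epsilon$.

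Apart from atoms at zero, the images of $da/2\pi$ under $\Lambda_1$ and $\Lambda$ have densities $1/\pi+2\pi q$ and $1/\pi$ on $(0,1)$. So the weighted law of $\Lambda(a)+\psi_q(\omega,a)$ is $q+c\delta_0$ for some $c$. Finally, the substitution $\omega'=\omega-dh$ preserves the uniform distribution on $\T^3$ and turns $e^{i\omega}$ into $e^{idh}e^{i\omega'}$. The required weighted law is therefore $\Gamma_d\star(q+c\delta_0)$. This equals $\Gamma_d\star q$, since $\Gamma_d$ has total mass zero.
\end{proof}

Our fourth lemma hides a signed measure behind a small amount of noise. Cholaquidis (2026) uses independent noise in a similar way to make projections exponentially close.

\begin{lemmaA}\label{lem:noise}
Let $4\le l\le d$ be integers with $d$ even, and let $B:\T^3\to[-2,2]$ be continuous. Let $\tau_0$ be the weighted law of $B(\omega-dh,\omega-3dh,a)\cos h$. Let $\tau$ be its ordinary convolution with the law of $15(V_1+\cdots+V_l)/d$, where the $V_j$'s are independent and uniform on $[-1,1]$. Then $\tau$ is even, its moments of orders $0,\ldots,d-1$ vanish, and
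$$|\hat\tau(t)|\le e^{4-l}\min\{1,(d/t)^4\}.$$
\end{lemmaA}

\begin{proof}[\bf Proof]
The shift $h\mapsto h+\pi$ shows that $\tau_0$ is even. The shift $(h,\omega)\mapsto(h+\pi/d,\omega+\pi)$ leaves the arguments of $B$ unchanged and multiplies $e^{ish}e^{i\omega}$ by $-e^{is\pi/d}$. This factor differs from one when $|s|<d$. Expanding $\cos^kh$ in exponentials, we see that the $k$-th moment of $\tau_0$ vanishes for $k<d$. Both properties pass to $\tau$. By Taylor's formula,
$$|\hat\tau_0(t)|\le\min\{1,(2|t|)^d/d!\}\le\min\{1,(2e|t|/d)^d\}\le(2e|t|/d)^{l-4}.$$
The characteristic function of the noise is bounded by $\{d/(15|t|)\}^{l-4}\min\{1,(d/t)^4\}$. Multiply these bounds and use $2e/15<1/e$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:pos}]
Clearly (a) implies (b). Under (b), conditioning on $X'$ shows that $\langle X,X'\rangle$ and $\langle Y,X'\rangle$ have the same law. Conditioning on $Y'$ does the same for $\langle X,Y'\rangle$ and $\langle Y,Y'\rangle$. This gives (c).

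Assume (c), fix $k\ge1$ and put $s_k=\E\langle X,X'\rangle^k$. In the Hilbert tensor power $\H^{\otimes k}$, define
$$A_R=\E\big[X^{\otimes k}1\{\|X\|\le R\}\big],\qquad B_R=\E\big[Y^{\otimes k}1\{\|Y\|\le R\}\big].$$
We have $\langle A_R,B_R\rangle=\E[\langle X,Y\rangle^k1\{\|X\|,\|Y\|\le R\}]$, and similarly for $\|A_R\|^2$ and $\|B_R\|^2$. By (c) and dominated convergence, all three tend to $s_k$ as $R\to\infty$. So $\|A_R-B_R\|\to0$. Take inner products with $f^{\otimes k}$ for any $f\in\H$. For even $k$, monotone convergence gives
$$\E\langle X,f\rangle^k=\E\langle Y,f\rangle^k\le s_k^{1/2}\|f\|^k .$$
Dominated convergence then gives equality of the odd moments. By \eqref{eq:C}, $\sum_k(\E\langle X,f\rangle^{2k})^{-1/(2k)}=\infty$. Carleman's theorem says that a law on $\R$ with this property is determined by its moments. Hence $F^f=G^f$ for every $f$, and $F=G$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:neg}]
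We divide the construction into six steps.

\medskip\noindent\textbf{Step 1: Parameters.}
Let $W(r)=\sum_{k\ge1}\log^+(r/b_k)$, which is finite because $b_k\to\infty$. Since $\{b_k\}$ is nondecreasing,
\begin{equation}\label{eq:W}
r^k\le b_k^k\,e^{W(r)}\qquad(r>0,\ k\ge0).
\end{equation}
Summing from the first $j$ with $2\cdot3^j>b_k$ gives $\sum_j3^{-j}\log^+(2\cdot3^j/b_k)\le C/b_k$. Hence $\sum_{j\ge1}3^{-j}W(2\cdot3^j)<\infty$. For a large integer $J$ and $j\ge1$, define
$$d_j=2\cdot3^{J+j},\qquad l_j=\big\lceil4W(d_{j+1})+\sqrt{d_j}\,\big\rceil,\qquad p_1=1,\qquad p_{j+1}=e^{-l_j/4}p_j .$$
Then $\sum l_j/d_j<\infty$, and $4\le l_j\le d_j$ for all $j$ if $J$ is large. The constants in Steps 2 and 3 are absolute, and $J$ is fixed at the end of Step 3.

\medskip\noindent\textbf{Step 2: The ladder.}
Take vertices $v=(j,i)$ with $j\ge1$ and $i\in\{1,2\}$, and call $j=j(v)$ the level of $v$. For each $j\ge2$, draw two \emph{rails} $(j-1,i)\to(j,i)$ and two \emph{rungs} $(j,1)\to(j,2)$ and $(j,2)\to(j,1)$. For each of these four arrows $e$, put $d(e)=d_j$. All infinite dimensional separable Hilbert spaces are isometric, so we may take
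$$\H=\Big[\R^2\otimes\Big(L_2(\T,da)\oplus\bigoplus_e\mathcal K\Big)\Big]\oplus\bigoplus_v\ell_2 .$$
Let $\Omega=\T^3\times\{-1,1\}^{\mathbb N}$, a compact abelian group with Haar probability measure $dg$. For $g=(h,\omega,a,\epsilon)\in\Omega$, define a unitary operator $O_g$ on $\H$ as follows. It rotates $\R^2$ by $h$, translates $L_2(\T)$ by $a$, and translates the copy of $\mathcal K$ indexed by $e$ by $(\omega-d(e)h,a)$. It multiplies the coordinates in each copy of $\ell_2$ by the signs $\epsilon$. Then $g\mapsto O_g$ is a strongly continuous representation of $\Omega$.

In Step 3 we shall choose $q_j,\bar q_j\in\mathcal Q$, for $j\ge2$, with
\begin{equation}\label{eq:small}
\sup|q_j|\le d_j^{-4}\qquad\text{and}\qquad\sup|\bar q_j|\le d_j^{-4}.
\end{equation}
Given these, define for a vertex $v$ of level $j$
$$\theta_v=\Big[(1,0)\otimes\Big(1_{[0,1]}\oplus\bigoplus_e\xi_{v,e}\Big)\Big]\oplus z_v,\qquad
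\xi_{v,e}=\begin{cases}\kappa/d(e)&\text{if $e$ starts at $v$},\\ d_j\psi_{q_j}&\text{if $e$ is a rail ending at $v$},\\ d_j\psi_{\bar q_j}/2&\text{if $e$ is a rung ending at $v$},\\0&\text{otherwise.}\end{cases}$$
Here $z_v$ lies in the copy of $\ell_2$ indexed by $v$. Its squared coordinates are the numbers $15\cdot2^{-s}/d_j$, $s\ge1$, each repeated $l_j$ times. Thus $\|z_v\|^2=15l_j/d_j$, and $\langle z_v,O_gz_v\rangle$ has the law of $15(V_1+\cdots+V_{l_j})/d_j$, independently of $(h,\omega,a)$.

At most four of the $\xi_{v,e}$ are non-zero. By \eqref{eq:small} and Lemma \ref{lem:real}, $\sum_e\|\xi_{v,e}\|^2\le C/d_j^2\le1$ for large $J$. So $K_j=\|\theta_v\|^2$, which is the same for both vertices of level $j$, satisfies
\begin{equation}\label{eq:K}
1\le K_j\le1+C/d_j^2+15l_j/d_j\le17 .
\end{equation}

Let $\tau_{vv'}$ be the image of $e^{i\omega}dg$ under $g\mapsto\langle\theta_v,O_g\theta_{v'}\rangle$. Replacing $g$ by its inverse shows that $\tau_{v'v}$ is the complex conjugate of $\tau_{vv'}$. In particular, $\tau_{vv}$ is real. The inner product of $1_{[0,1]}$ with its translate by $a$ is $\Lambda(a)$. If $v\neq v'$ are not adjacent, then $\langle\theta_v,O_g\theta_{v'}\rangle=\Lambda(a)\cos h$, which does not involve $\omega$. If they are adjacent and the larger of their levels is $j$, then
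$$\langle\theta_v,O_g\theta_{v'}\rangle=\{\Lambda(a)+\psi(\omega-d_jh,a)\}\cos h,$$
with $\psi=\psi_{q_j}$ along a rail and $\psi=\psi_{\bar q_j}$ across the rungs. Here we used that $\psi$ is even, so that each of the two rungs contributes half. By Lemma \ref{lem:real}, for $v\ne v'$,
\begin{equation}\label{eq:tau}
\tau_{vv'}=\begin{cases}\Gamma_{d_j}\star q_j&\text{if }\{v,v'\}=\{(j-1,i),(j,i)\},\\ \Gamma_{d_j}\star\bar q_j&\text{if }\{v,v'\}=\{(j,1),(j,2)\},\ j\ge2,\\0&\text{otherwise.}\end{cases}
\end{equation}

\medskip\noindent\textbf{Step 3: Choice of $q_j$ and $\bar q_j$.}
The vectors of level $1$ involve none of these functions, and those of level $j\ge2$ involve only $q_j$ and $\bar q_j$. So we can proceed by induction. Suppose that the vectors of level $j$ are defined, with \eqref{eq:small} holding if $j\ge2$. The measure $\tau_j=\tau_{vv}$ is the same for both vertices of that level. It is real, supported in $[-K_j,K_j]$, and of the form in Lemma \ref{lem:noise} with $(d,l)=(d_j,l_j)$, because $d_{j+1}=3d_j$. Apply Lemma \ref{lem:div}(a) to $\delta_{1/K_j}\star\tau_j$, and then Lemma \ref{lem:div}(b). We get $y_j,\tilde y_j\in\mathcal Q$ with
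\begin{equation}\label{eq:y}
\tau_j=\delta_{K_j}\star\Gamma_{d_j}\star y_j,\qquad\Gamma_{d_{j+1}}\star y_j=\Gamma_{d_j}\star\tilde y_j,\qquad\|y_j\|_*=\|\tilde y_j\|_*\le Cd_j^3e^{-l_j}.
\end{equation}
Define
$$q_{j+1}=-e^{l_j/4}\,y_j\qquad\text{and}\qquad\bar q_{j+1}=e^{l_j/2}\,\delta_{1/K_j}\star\tilde y_j .$$
Since $1\le K_j\le17$, both functions belong to $\mathcal Q$ and are bounded by $Cd_j^3e^{-\sqrt{d_j}/2}$. For $J$ large, this is at most $d_{j+1}^{-4}$ for every $j$. Thus \eqref{eq:small} holds at level $j+1$, and the induction continues. We now fix $J$.

\medskip\noindent\textbf{Step 4: Exact cancellation.}
Put $R_1=1$ and $R_{j+1}=K_jR_j$. By \eqref{eq:K} and Step 1, $\sup R_j<\infty$. With $\sigma_d$ and $\Psi$ from Lemma \ref{lem:rad}, define the non-zero real measures $\nu_j=p_j\,\delta_{R_j}\star\sigma_{d_j}$ on $(0,\infty)$. From \eqref{eq:y}, we get
\begin{align*}
\tau_j\star\nu_j&=p_j\,\delta_{R_{j+1}}\star y_j\star\Psi,\\
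(\Gamma_{d_{j+1}}\star q_{j+1})\star\nu_{j+1}&=-p_j\,\delta_{R_{j+1}}\star y_j\star\Psi,\\
(\Gamma_{d_{j+1}}\star q_{j+1})\star\nu_j&=-e^{l_j/4}p_j\,\delta_{R_j}\star\tilde y_j\star\Psi,\\
(\Gamma_{d_{j+1}}\star\bar q_{j+1})\star\nu_{j+1}&=e^{l_j/4}p_j\,\delta_{R_j}\star\tilde y_j\star\Psi .
\end{align*}
Together with \eqref{eq:tau}, these identities give
\begin{equation}\label{eq:row}
\sum_{v'}\tau_{vv'}\star\nu_{j(v')}=0\qquad\text{for every vertex }v .
\end{equation}
Indeed, if $v$ has level $j$, the terms from $v$ and from the vertex above it cancel by the first two identities. If $j\ge2$, the terms from the vertex below it and from the vertex across the rung cancel by the last two, with $j-1$ in place of $j$.

\medskip\noindent\textbf{Step 5: The signed measure and its moments.}
Let $\mu_v$ be the image of $e^{i\omega}\,d\nu_{j(v)}(r)\,dg$ under $(r,g)\mapsto rO_g\theta_v$. By \eqref{eq:W} and the choice of $l_j$, we have $p_{j+1}d_{j+1}^k\le e^{-\sqrt{d_j}/4}b_k^k$. The sequences $\{R_j\}$ and $\{K_j\}$ are bounded, and $\inf b_k>0$. So Lemma \ref{lem:rad} gives, for all $k\ge0$,
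\begin{equation}\label{eq:mom}
\sum_v\int\|x\|^kd|\mu_v|(x)\le2C^k\sum_jp_j\big\{(2d_j)^{k+2}+C(Cb_k)^k\big\}\le C'(C'b_k)^k,
\end{equation}
where $C'$ does not depend on $k$. Hence $\mu=\operatorname{Re}\sum_v\mu_v$ is a finite signed measure. It is carried by the $\sigma$-compact set $\mathcal C$ of all points $rO_g\theta_v$ with $r>0$.

Let $f=O_{g_0}\theta_v$, and let $\omega_0$ be the second coordinate of $g_0$. By invariance of $dg$, the image of $\mu_{v'}$ under $\langle\cdot,f\rangle$ is $e^{i\omega_0}\tau_{vv'}\star\nu_{j(v')}$. By \eqref{eq:row}, the projection of $\mu$ along $f$ vanishes. The same then holds along every $f\in\mathcal C$. In particular, $\mu(\H)=0$.

\medskip\noindent\textbf{Step 6: The two distributions.}
We check that $\mu\ne0$. Take $v=(1,1)$. The set of points with a non-zero component in the copy of $\ell_2$ indexed by $v$ carries $\mu_v$, and it is null for all other $\mu_{v'}$. A point $x=rO_g\theta_v$ determines $r$ and $h$, since integrating its $\R^2\otimes L_2(\T)$ component over $\T$ gives $r(\cos h,\sin h)$. Its component along the rail leaving $v$ then determines $\omega-d_2h$, since distinct translates of $\kappa$ represent distinct point evaluations. So $r$ and $\omega$ are Borel functions of $x$. As the measure $\cos\omega\,d\nu_1(r)\,d\omega$ is non-zero, so is $\operatorname{Re}\mu_v$, and hence so is $\mu$.

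Let $\mu=\mu^+-\mu^-$ be the Jordan decomposition. Put $F=\mu^+/c$ and $G=\mu^-/c$, where $c=\mu^+(\H)=\mu^-(\H)>0$. These distributions are mutually singular. The closed set $\mathcal E(F,G)$ contains $\mathcal C$, and so it contains both supports. The operator $O_g$ with $h=a=0$, $\omega=\pi$ and all signs positive takes $\mu$ to $-\mu$, and hence $F$ to $G$. Finally, a common dilation preserves all these properties, and by \eqref{eq:mom} a suitable one places $F$ and $G$ in $\mathcal P(b)$.
\end{proof}

\begin{proof}[\bf Proof of Corollaries \ref{cor:iff} and \ref{cor:star}]
For $F\in\mathcal P(b)$, the series in \eqref{eq:C} is at least $\sum1/b_{2k}$, which diverges if $\sum1/b_k$ does. So Corollary \ref{cor:iff} follows from Theorems \ref{thm:pos} and \ref{thm:neg}. The map $S$ is a homeomorphism of $\H$ onto its open unit ball, and it commutes with unitary operators. Since $F\circ S^{-1}$ always satisfies \eqref{eq:C}, Corollary \ref{cor:star} follows from Theorem \ref{thm:pos} and the unitary invariance of $\zeta$.
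\end{proof}

We use fresh notation for the results of Section 3. Let $F,G,L$ have finite fourth moments, let $0\le\varepsilon_N\to0$, and let $\min\{n,m\}\to\infty$. The pooled observations $U_1,\ldots,U_N$ are independent, with law $F$ for $i\le n$ and $(1-\varepsilon_N)G+\varepsilon_NL$ for $i>n$. Put $\rho=nm/N$. Let $(c_i,w_i)_{i\le N}$ be an arrangement of $n$ copies of $(\sqrt\rho/n,1/(2n))$ and $m$ copies of $(-\sqrt\rho/m,1/(2m))$. Then $\sum c_i=0$, $\sum c_i^2=\sum w_i=1$, and $c_i^2,w_i\le1/\rho\to0$. Define
$$\xi_i(f)=\Phi(\langle U_i,f\rangle)-\E\Phi(\langle U_i,f\rangle),\qquad Z=\sum_ic_i\xi_i,\qquad\gamma=\sum_{i\le n}c_i,$$
$$D(f)=\int\Phi(\langle x,f\rangle)\,d(F-G)(x),\qquad\Delta(f)=\int\Phi(\langle x,f\rangle)\,d(G-L)(x).$$
The statistic for this labelling, multiplied by $\rho$, is
$$Q=\sum_jw_j\big\|Z(U_j)+\gamma D(U_j)+\gamma\varepsilon_N\Delta(U_j)\big\|^2 .$$
Since $\phi$ is concave, $\|\Phi(u)\|\le C(1+|u|)$. So $D$ and $\Delta$ are continuous and grow at most linearly.

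\begin{lemmaA}\label{lem:clt}
For non-random arrangements, the following hold.
\begin{itemize}
\item[(a)] $\E\sum_jw_j\|Z(U_j)\|^2$ is bounded, uniformly over all arrangements.
\item[(b)] Suppose that $D(U_j)=0$ almost surely for all $j$, $\gamma\varepsilon_N\to\beta$, $\sum_{i\le n}c_i^2\to s$ and $\sum_{i\le n}w_i\to t$. Then $Q$ converges in distribution to $\|\mathbb G+\beta\Delta\|^2$. Here $\mathbb G$ is centered Gaussian in $L_2(tF+(1-t)G;\mathcal G)$ with covariance $s\Sigma_F+(1-s)\Sigma_G$, and $\Sigma_P$ is the covariance of $\Phi(\langle U,\cdot\rangle)$ for $U\sim P$.
\item[(c)] If two arrangements satisfy (b), and $\sum_{i\le n}c_ic_i'$ and $\sum_{i>n}c_ic_i'$ tend to zero, their statistics converge jointly to independent limits.
\end{itemize}
\end{lemmaA}

\begin{proof}[\bf Proof]
Let $\Pi:\H\to\H$ be a Borel map with finitely many values and $\|\Pi f\|\le\|f\|$. The measure $M=F+G+L$ is at least as large as the law of each $U_i$. Of two distinct indices, at least one differs from $j$, and the corresponding $\xi_i(U_j)-\xi_i(\Pi U_j)$ is centered given the other observations. So the cross terms vanish, and
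$$\E\|Z(U_j)-Z(\Pi U_j)\|^2=\sum_ic_i^2\,\E\|\xi_i(U_j)-\xi_i(\Pi U_j)\|^2\le\frac C\rho+e(\Pi),$$
where $e(\Pi)=2\iint\phi(\langle x,f-\Pi f\rangle^2)\,dM(x)\,dM(f)$. The term $C/\rho$ comes from $i=j$ and uses the fourth moments. Taking $\Pi=0$ proves (a).

For (b), let $Q^\Pi=\sum_jw_j\|Z(\Pi U_j)+\beta\Delta(\Pi U_j)\|^2$. The values of $Z$ on the finite range of $\Pi$ converge jointly to a Gaussian limit. Indeed, their covariances converge, while $\max|c_i|\to0$ and domination by $M$ give both Lindeberg's condition and a uniformly small variance outside finite dimensional subspaces of $\mathcal G$. By Chebyshev's inequality, the total weight of the $U_j$'s in each level set of $\Pi$ converges in probability to its measure under $tF+(1-t)G$. Hence $Q^\Pi$ converges in distribution to $\|\mathbb G^\Pi+\beta\Delta\circ\Pi\|^2$, where $\mathbb G^\Pi$ is defined like $\mathbb G$ from $\Phi(\langle U,\Pi\,\cdot\rangle)$. Using the joint covariance, we can couple these Gaussian elements so that $\E\|\mathbb G^\Pi-\mathbb G\|^2\le e(\Pi)$. Also, by the triangle inequality,
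$$\limsup\E\big(\sqrt Q-\sqrt{Q^\Pi}\big)^2\le2e(\Pi)+2\beta^2\int\|\Delta-\Delta\circ\Pi\|^2dM .$$
Let $\Pi$ tend pointwise to the identity. Both terms tend to zero by dominated convergence, and Theorem 3.2 of Billingsley (1999) gives (b). In (c), the cross covariances of the two sums $Z$ and $Z'$ tend to zero, and the same argument applies to the pair.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:fixed}]
For a uniform permutation $\pi$ and $x,y\in\R^N$, the sum $\sum x_iy_{\pi(i)}$ has mean $\sum x_i\sum y_i/N$ and variance at most $\|x\|^2\|y\|^2/(N-1)$. So a uniformly random arrangement has $\E\gamma^2\le1$. If $n/N\to\lambda$, two independent such arrangements satisfy, in probability,
\begin{equation}\label{eq:perm}
\sum_{i\le n}c_i^2\to\lambda,\quad\sum_{i\le n}w_i\to\lambda,\quad\gamma\varepsilon_N\to0,\quad\sum_{i\le n}c_ic_i'\to0,\quad\sum_{i>n}c_ic_i'\to0 .
\end{equation}
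The observed arrangement has $\gamma=\sqrt\rho$, $\sum_{i\le n}c_i^2=m/N$ and $\sum_{i\le n}w_i=1/2$. In this proof we take $\varepsilon_N=0$ and $L=G$.

(a) For the observed arrangement, $\sum_jw_j\|D(U_j)\|^2\to\zeta_\phi(F,G)>0$ in probability. By Lemma \ref{lem:clt}(a), $Q\to\infty$ in probability. For a random arrangement, $\E Q$ is bounded. By Markov's inequality, the permutation cut-off for $Q$ is at most $\E(Q\mid U_1,\ldots,U_N)/\alpha$, which is bounded in probability. So the power tends to one.

(b) Now $D(U_j)=0$ almost surely. Lemma \ref{lem:clt}(b), with $s=t=1/2$ and $\beta=0$, shows that the observed $Q$ converges in distribution to $\|\mathbb G\|^2$. For two independent random arrangements, condition on them and pass to subsequences along which \eqref{eq:perm} holds almost surely. Lemma \ref{lem:clt}(c) shows that their statistics converge to two independent copies of the same $\|\mathbb G\|^2$.

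We claim that $\mathbb G\ne0$. Otherwise, with $H=(F+G)/2$, the law $H^f=F^f=G^f$ is a point mass for $H$-almost every $f$. By continuity, $\langle x-x',f\rangle=0$ for all $x,x',f\in\supp H$. Taking $f=x$ and $f=x'$ shows that $H$ is a point mass, a contradiction. Thus $\|\mathbb G\|^2$ is a non-zero weighted sum of independent $\chi_1^2$ variables, and its distribution function is continuous and strictly increasing on $[0,\infty)$.

Hoeffding's criterion (Lehmann and Romano, 2005, Theorem 15.2.3) states that joint convergence to two independent copies of a law implies that the permutation distribution function converges in probability at every continuity point of that law. So the cut-off converges in probability to the $(1-\alpha)$-quantile of $\|\mathbb G\|^2$, and the power tends to $\alpha$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:local}]
Take $G=F$ and $\varepsilon_N=\delta/\sqrt m$, so that $D=0$. For the observed arrangement, $\gamma\varepsilon_N=\delta\sqrt{n/N}\to\delta\sqrt\lambda$, and Lemma \ref{lem:clt}(b) gives the limit of the statistic. As in the previous proof, $\mathbb G\ne0$, and \eqref{eq:perm} shows that the cut-off converges in probability to $t_\alpha>0$.

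Diagonalizing the covariance of $\mathbb G$, we can write the limit of the statistic as $\sum_k(a_kZ_k+u_k)^2$. Here the $Z_k$'s are independent standard normal variables, some $a_k$ is non-zero, and the $u_k$'s are the coordinates of $\delta\sqrt\lambda\Delta$. This law is continuous, so the power converges as stated. Also, $\|\Delta\|^2=\int T_\phi(F^f,L^f)\,dF(f)$, which vanishes exactly when $\supp F\subset\mathcal E(F,L)$. In that case the limiting power is $\alpha$.

Otherwise, fix $k$ with $u_k\ne0$. Setting all other $u_j$'s to zero makes the sum stochastically no larger, so it suffices to treat that case. If $a_k=0$, the sum is $\|\mathbb G\|^2+u_k^2$, and we use the strict monotonicity of the distribution function of $\|\mathbb G\|^2$. If $a_k\ne0$, we condition on the other terms, whose sum is below $t_\alpha$ with positive probability, and use $\P\{(a_kZ_k+u_k)^2\le x\}<\P\{a_k^2Z_k^2\le x\}$ for $x>0$. In both cases the limiting power exceeds $\alpha$.
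\end{proof}

\begin{proof}[\bf Proof of Corollaries \ref{cor:cons} and \ref{cor:local}]
The first assertion of Corollary \ref{cor:cons} follows from Corollary \ref{cor:iff} and Theorem \ref{thm:fixed}. The transformed observations are bounded, so Theorems \ref{thm:fixed} and \ref{thm:local} apply to them without moment assumptions. With Corollary \ref{cor:star}, this gives the second assertion. If $\supp L\subset\supp F$, the same inclusion holds after the transformation. A limiting power of $\alpha$ would then give $\zeta^*(F,L)=0$, and hence $L=F$.
\end{proof}

\end{document}
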